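\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\xbar}{\bar{x}}

\title{A Short Proof of the Convergence Rates of\\ Accelerated Markov Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan, Nguyen, Pham and Romberg showed that accelerated stochastic gradient descent converges at the rate $\Ocal(\log K/\sqrt K)$ on smooth nonconvex problems when its gradients are sampled along an ergodic Markov chain. We give a self-contained proof of this theorem in about a page, for the same algorithm and under the same assumptions. The dependence between samples is handled by one elementary step: we write the quantity to be averaged as the sum of its past increments, and condition each increment on the time at which it became known. No mixing window or Poisson equation is needed, and the logarithm disappears. The same step gives the rates for convex and strongly convex objectives.
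\end{abstract}

\section{Introduction}

Stochastic gradient descent ({\sf SGD}) and its accelerated variants \cite{Lan,GL} are easiest to analyze when the samples are independent, because the gradient noise then has conditional mean zero. In reinforcement learning and in incremental optimization the samples come from a Markov chain, and the noise is correlated with the current iterate. Doan, Nguyen, Pham and Romberg \cite{DNPR} studied the accelerated methods in this setting, under the name accelerated Markov gradient descent ({\sf AMGD}). Their main result \cite[Theorem 1]{DNPR} bounds the expected squared gradient after $K$ steps by $\Ocal(\log K/\sqrt K)$ for smooth nonconvex objectives.

There are two standard ways to control the correlation. The first compares the current iterate with the iterate one mixing time earlier. It is used in \cite{DNPR} and, for other algorithms, in \cite{Duchi,BRS,SSY,AL,Even,SCA}. One chooses a window, treats the first window separately, and balances the error of the comparison against the remaining bias, at the cost of a logarithm. The second uses the Poisson equation \cite{BMP}; see \cite{KMMW} for nonconvex stochastic approximation and \cite{BS} for mirror descent. It avoids this cost, but one must establish the regularity of the solution, split off a martingale, and sum the remainder by parts against the step sizes. Acceleration under Markov noise is also studied in \cite{Bez}, for a different algorithm that uses random batch sizes. For {\sf AMGD} itself we know of no proof other than the original one.

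\textbf{Main contributions}.
We prove the main theorem of \cite{DNPR} with neither of these tools, and without its logarithmic factor. The proof rests on two observations. First, the two sequences of the accelerated method always stay within one step length of each other. This follows by induction and replaces all the nested weighted sums in \cite{DNPR}. Second, the bias at each iteration is at most a convolution of the past movements of the algorithm with the mixing coefficients of the chain (Lemma~\ref{lem:key}). The same lemma gives the convex and strongly convex rates. The bounds printed in \cite{DNPR} need some corrections, which we describe in Remarks~\ref{rem:misprint} and~\ref{rem:convex}.

Both observations have antecedents. The recursion behind the first is due to Ghadimi and Lan \cite{GL}, and momentum methods are treated as perturbations of {\sf SGD} in, for example, \cite{YLL}. The telescoping behind the second is a classical device in limit theorems for mixing sequences, as in Rio's version of the Lindeberg method \cite{Rio}, and it exploits the same cancellation as the Poisson equation. Regarding the bias as a scalar Lipschitz function of the iterate is also standard \cite{BRS,SCA}. Our contribution is the short proof that results from combining these ideas.

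\section{Accelerated Markov gradient descent}

Let $\Xcal\subset\Rset^d$ be closed and convex, and let $\pi$ be a probability distribution on a finite set $\Xi$. The problem is
\begin{align*}
\underset{x\in\Xcal}{\text{minimize}}\;\; f(x)=\sum_{\xi\in\Xi}\pi(\xi)F(x;\xi).
\end{align*}
Write $G(x;\xi)$ for the gradient of $F(\cdot;\xi)$ at $x$, and $\pi(h)=\sum_\xi\pi(\xi)h(\xi)$ for a function $h$ on $\Xi$. Thus $\pi(G(x;\cdot))=\nabla f(x)$. At step $k$ the algorithm observes one gradient, computed with the sample $\xi_k$.

\begin{ass}\label{ass:chain}
The samples $\{\xi_k\}_{k\ge0}$ form an irreducible and aperiodic Markov chain on $\Xi$, with transition matrix $P$ and stationary distribution $\pi$.
\end{ass}

The law of $\xi_0$ is arbitrary and the step sizes are deterministic. Let $\Fcal_k$ be generated by the initial points and $\xi_0,\dots,\xi_k$. If the initial points are random, the Markov property is understood with respect to $\{\Fcal_k\}$. We measure mixing by
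\begin{align*}
\delta_n=\max_{\xi\in\Xi}\|P^n(\xi,\cdot)-\pi\|_{TV}\in[0,1],\qquad T=\sum_{n\ge1}\delta_n,
\end{align*}
where $\|\cdot\|_{TV}$ is half the $\ell^1$ norm. Under Assumption~\ref{ass:chain}, $\delta_n$ decays geometrically \cite[Theorem 4.9]{LPW}, so $T$ is finite. The results of \cite{DNPR} are expressed through a constant $C$ of the chain such that $\delta_n\le\gamma$ whenever $n\ge C\log(1/\gamma)$. Taking $\gamma=e^{-n/C}$ gives
\begin{align}
T\le\sum_{n\ge1}e^{-n/C}\le C.\label{eq:TC}
\end{align}

The idea of the analysis is as follows. We need to compare $h_k(\xi_k)$ with $\pi(h_k)$, where $h_k$ is a function built from the current iterate. This function is known only one step before $\xi_k$ is drawn, which leaves the chain no time to mix. However, it is a sum of small increments, and most of them were known long before.

\section{Convergence analysis: Nonconvex case}\label{sec:nonconvex}

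\begin{algorithm}[h]
\caption{{\sf AMGD} for nonconvex problems \cite{GL,DNPR}}\label{alg:nonconvex}
\textbf{Initialize:} any $x_0,\xbar_0\in\Rset^d$ and an integer $K\ge1$.\\
\textbf{Iterations:} for $k=1,\dots,K$, with $G_k=G(y_k;\xi_k)$,
\begin{align*}
y_k=(1-\alpha_k)\xbar_{k-1}+\alpha_kx_{k-1},\qquad
x_k=x_{k-1}-\gamma_kG_k,\qquad
\xbar_k=y_k-\beta_kG_k.
\end{align*}
\textbf{Output:} $y_R$, where $R\in\{1,\dots,K\}$ is drawn independently, with $p_k=\mathbb P(R=k)$ proportional to $\gamma_k(1-L\gamma_k)$.
\end{algorithm}

Here $\Xcal=\Rset^d$, and the assumptions are those of \cite{DNPR}.

\begin{ass}\label{ass:lower}
The infimum $f^*$ of $f$ is finite.
\end{ass}
\begin{ass}\label{ass:lip}
The maps $\nabla f$ and $G(\cdot;\xi)$, $\xi\in\Xi$, are $L$-Lipschitz on $\Xcal$.
\end{ass}
\begin{ass}\label{ass:bounded}
The maps $\nabla f$ and $G(\cdot;\xi)$, $\xi\in\Xi$, have norm at most $M$ on $\Xcal$.
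\end{ass}

We use two textbook consequences of smoothness,
\begin{align}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad
\|\nabla f(x)\|^2\le2L(f(x)-f^*).\label{eq:smooth}
\end{align}
The second follows from the first with $y=x-\nabla f(x)/L$. The Markov chain enters the analysis only through the next lemma.

\begin{lem}\label{lem:key}
Let $h_0=0$, and for $j\ge1$ let $h_j:\Xi\to\Rset$ be a bounded, $\Fcal_{j-1}$-measurable random function. Then for every $k\ge1$,
\begin{align*}
\E[\pi(h_k)-h_k(\xi_k)]\le2\sum_{j=1}^k\delta_{k-j+1}\,\E\|h_j-h_{j-1}\|_\infty.
\end{align*}
\end{lem}

\begin{proof}
Given $\Fcal_{j-1}$, the function $u=h_j-h_{j-1}$ is fixed and $\xi_k$ has law $P^{k-j+1}(\xi_{j-1},\cdot)$. Hence $\E[\pi(u)-u(\xi_k)\mid\Fcal_{j-1}]\le2\delta_{k-j+1}\|u\|_\infty$. Take expectations and add over $j=1,\dots,k$.
\end{proof}

\begin{thm}\label{thm:nonconvex}
Let Assumptions \ref{ass:chain}--\ref{ass:bounded} hold, put $\Delta=\E[f(x_0)]-f^*$, and run Algorithm~\ref{alg:nonconvex} with
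\begin{align*}
\alpha_k=\frac2{k+1},\qquad\beta_k=\beta=\frac1{\sqrt K}\le\frac1{4L},\qquad\beta\le\gamma_k\le(1+\alpha_k)\beta.
\end{align*}
Then
\begin{align}
\E\|\nabla f(y_R)\|^2\le\frac{2\Delta+(3+48T)LM^2}{\sqrt K}.\label{eq:main}
\end{align}
\end{thm}

\begin{remark}
For independent samples $T=0$, so Markov sampling changes only the constant in the rate. The sequence $\{\gamma_k\}$ need not be monotone, because Lemma~\ref{lem:key} bounds the bias of each iteration separately.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
First, the updates give
\begin{align*}
\xbar_k-x_k=(1-\alpha_k)(\xbar_{k-1}-x_{k-1})+(\gamma_k-\beta)G_k.
\end{align*}
The last term has norm at most $\alpha_k\beta M$, and $\alpha_1=1$. By induction, $\|\xbar_k-x_k\|\le\beta M$ for all $k\ge1$. Now $y_1=x_0$, the point $y_{k+1}$ lies between $\xbar_k$ and $x_k$, and $\|\xbar_k-y_k\|\le\beta M$. Therefore
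\begin{align}
\|y_k-x_{k-1}\|\le\beta M,\qquad\|y_{k+1}-y_k\|\le2\beta M\qquad(k\ge1).\label{eq:close}
\end{align}

Second, let $h_k(\xi)=\langle\nabla f(y_k),G(y_k;\xi)\rangle$, so that $\pi(h_k)=\|\nabla f(y_k)\|^2$. By \eqref{eq:smooth}, \eqref{eq:close} and $\gamma_k\le2\beta$,
\begin{align}
f(x_k)-f(x_{k-1})\le-\gamma_k\langle\nabla f(x_{k-1}),G_k\rangle+\tfrac12LM^2\gamma_k^2
\le-\gamma_kh_k(\xi_k)+2LM^2\beta\gamma_k.\label{eq:descent}
\end{align}
The map $y\mapsto\langle\nabla f(y),G(y;\xi)\rangle$ is $2LM$-Lipschitz, so $\|h_j-h_{j-1}\|_\infty\le4LM^2\beta$ for $j\ge2$. Also $\E\|h_1\|_\infty\le M\,\E\|\nabla f(x_0)\|\le M\sqrt{2L\Delta}$ by \eqref{eq:smooth}. Since $y_j$ is $\Fcal_{j-1}$-measurable, Lemma~\ref{lem:key} gives
\begin{align}
\E\|\nabla f(y_k)\|^2\le\E[h_k(\xi_k)]+8TLM^2\beta+2\delta_kM\sqrt{2L\Delta}.\label{eq:bias}
\end{align}

Finally, multiply \eqref{eq:bias} by $\gamma_k$. Its last term becomes at most $4\beta\delta_kM\sqrt{2L\Delta}\le\frac13\beta^2\Delta+24LM^2\delta_k^2$. Sum over $k$, using \eqref{eq:descent}, $K\beta^2=1$ and $\sum_k\delta_k^2\le T$. With $S=\sum_{k=1}^K\gamma_k$ we get
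\begin{align*}
\sum_{k=1}^K\gamma_k\,\E\|\nabla f(y_k)\|^2\le\tfrac43\Delta+24TLM^2+(2+8T)LM^2\beta S.
\end{align*}
Since $p_k\le\frac{1-L\beta}{1-2L\beta}\cdot\frac{\gamma_k}{S}\le\frac{3\gamma_k}{2S}$ and $\frac1S\le\frac1{K\beta}=\beta$, multiplying by $\frac3{2S}$ proves \eqref{eq:main}.
\end{proof}

The bound of Doan et al.\ follows, with its constants, for every $K$.

\begin{cor}[{\cite[Theorem 1]{DNPR}}]\label{cor:source}
Under the hypotheses of Theorem~\ref{thm:nonconvex},
\begin{align}
\E\|\nabla f(y_R)\|^2\le\frac{2\Delta(4L+\sqrt K)}{K}+\frac{2LM^2(11+16C\log K)+4M}{\sqrt K}.\label{eq:source}
\end{align}
\end{cor}

\begin{proof}
If $K\ge5$, then $48T\le32C\log K$ by \eqref{eq:TC}, and \eqref{eq:main} applies. If $K\le4$, then $\|y_R-x_0\|\le6\beta M$ by \eqref{eq:close}. So the left side is at most $4L\Delta+72L^2\beta^2M^2\le16L\Delta/K+18LM^2/\sqrt K$, and $16L\le2(4L+\sqrt K)$.
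\end{proof}

\begin{remark}\label{rem:misprint}
Inequality \eqref{eq:source} is the bound reached in the last display of the proof in \cite{DNPR}. The statement printed there has $LM^3$ in place of $LM^2$. For $M\ge1$ that version follows from \eqref{eq:source}. For small $M$ it can fail (Appendix~\ref{app:example}), so the exponent $3$ is a misprint.
\end{remark}

\section{Convergence analysis: Convex case}\label{sec:convex}

\begin{algorithm}[h]
\caption{{\sf AMGD} for convex problems \cite{Lan,DNPR}}\label{alg:convex}
\textbf{Initialize:} any $x_0,\xbar_0\in\Xcal$ and an integer $K\ge1$.\\
\textbf{Iterations:} for $k=1,\dots,K$, with $G_k=G(y_k;\xi_k)$,
\begin{align*}
y_k&=(1-\beta_k)\xbar_{k-1}+\beta_kx_{k-1},\\
x_k&=\arg\min_{x\in\Xcal}\Big\{\langle G_k,x\rangle+\frac\mu2\|x-y_k\|^2+\frac1{2\gamma_k}\|x-x_{k-1}\|^2\Big\},\\
\xbar_k&=(1-\alpha_k)\xbar_{k-1}+\alpha_kx_k.
\end{align*}
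\textbf{Output:} $\xbar_K$.
\end{algorithm}

Lemma~\ref{lem:key} also covers the other two settings of \cite{DNPR}. Let $\Xcal$ be compact with diameter $D>0$, and let Assumptions~\ref{ass:chain} and~\ref{ass:lip} hold. By compactness, Assumption~\ref{ass:bounded} holds for some $M$ and $f$ has a minimizer $x^*$. Suppose that for some $\mu\ge0$,
\begin{align}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\Xcal).\label{eq:convex}
\end{align}
We keep the step sizes of \cite{DNPR}. In both theorems,
\begin{align*}
\alpha_k=\frac2{k+1},\qquad\beta_k=\frac{\alpha_k}{\alpha_k+(1-\alpha_k)(1+\mu\gamma_k)}\le\alpha_k.
\end{align*}
The two results have a common proof, given in Appendix~\ref{app:convex}.

\begin{thm}[Convex objectives]\label{thm:convex}
If $\mu=0$ and $\gamma_k=1/(2L\sqrt{k+1})$, then Algorithm~\ref{alg:convex} satisfies
\begin{align*}
\E[f(\xbar_K)]-f(x^*)\le(10+26T)\Big(LD^2+\frac{M^2}L\Big)\frac1{\sqrt{K+1}}.
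\end{align*}
\end{thm}

\begin{thm}[Strongly convex objectives]\label{thm:sc}
If $\mu>0$ and $\gamma_k=2/(\mu k)$, then Algorithm~\ref{alg:convex} satisfies
\begin{align*}
\E[f(\xbar_K)]-f(x^*)\le(10+26T)\Big(LD^2+\frac{M^2}\mu\Big)\frac{1+\log K}{K+1}.
\end{align*}
\end{thm}

\begin{remark}\label{rem:convex}
Theorems 2 and 3 of \cite{DNPR} state the rates $\Ocal(\log K/\sqrt K)$ and $\Ocal(\log K/K)$. We improve the first and recover the second, in expectation and with different constants. The inequalities printed there cannot hold literally: their right sides contain $f(\xbar_0)$ itself, and become negative when a large constant is subtracted from $f$. They also omit the mixing constant, as noted in \cite{Bez} for the strongly convex case.
\end{remark}

\section{Conclusion}

The convergence theorem for {\sf AMGD} follows from the usual descent inequality, an induction that keeps the iterates close together, and a telescoping bound on the bias. Of the samples, the proofs use only that the law of $\xi_{j+n}$ given $\Fcal_j$ is within $\delta_n$ of $\pi$ in total variation, with $\sum_n\delta_n<\infty$. Theorems \ref{thm:nonconvex}--\ref{thm:sc} therefore hold for every process with this property, even if it is not Markov or does not mix geometrically.

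\appendix
\section{Appendix}

The proofs of Theorem~\ref{thm:nonconvex} and Corollary~\ref{cor:source} use nothing from this appendix.

\subsection{Proofs of Section \ref{sec:convex}}\label{app:convex}

\begin{proof}[Proof of Theorems \ref{thm:convex} and \ref{thm:sc}]
By \eqref{eq:convex}, $\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|$ on $\Xcal$. Hence $\mu\le L$ and $\mu D\le2M$. Put
\begin{gather*}
e_k=f(\xbar_k)-f(x^*),\qquad r_k=\tfrac12\|x_k-x^*\|^2,\qquad s_k=\|x_k-x_{k-1}\|,\qquad\epsilon_k=LD^2\alpha_k+M^2\gamma_k,\\
h_k(\xi)=\langle G(y_k;\xi),x_{k-1}-x^*\rangle,\qquad b_k=\pi(h_k)-h_k(\xi_k).
\end{gather*}

First we bound the bias. The optimality condition for $x_k$, tested at $x_{k-1}$, gives $s_k^2/\gamma_k\le(M+\mu D)s_k$, so $s_k\le3M\gamma_k$. The vector
\begin{align*}
\xbar_k-y_k=\beta_k(x_k-x_{k-1})+(\alpha_k-\beta_k)(x_k-\xbar_{k-1})
\end{align*}
has norm at most $\alpha_kD$, and so does $y_{k+1}-\xbar_k=\beta_{k+1}(x_k-\xbar_k)$. Thus
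\begin{align*}
\|h_1\|_\infty\le MD,\qquad\|h_{k+1}-h_k\|_\infty\le LD\|y_{k+1}-y_k\|+Ms_k\le3\epsilon_k.
\end{align*}
Apply Lemma~\ref{lem:key} for each $k\le K$, multiply by $k$ and sum. This yields
\begin{align}
\sum_{k=1}^Kk\,\E[b_k]\le2KT\Big(MD+3\sum_{k=1}^K\epsilon_k\Big).\label{eq:cbias}
\end{align}

Second, we derive the usual one-step estimate, following \cite{Lan}. Let $\ell(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle$. Smoothness and convexity give
\begin{align*}
f(\xbar_k)\le\ell(\xbar_k)+\tfrac12LD^2\alpha_k^2\le(1-\alpha_k)f(\xbar_{k-1})+\alpha_k\ell(x_k)+\tfrac12LD^2\alpha_k^2.
\end{align*}
By \eqref{eq:convex},
\begin{align*}
\ell(x_k)&=\ell(x^*)+\langle G_k,x_k-x^*\rangle+b_k+\langle\nabla f(y_k)-G_k,x_k-x_{k-1}\rangle\\
&\le f(x^*)-\tfrac\mu2\|x^*-y_k\|^2+\langle G_k,x_k-x^*\rangle+b_k+2Ms_k.
\end{align*}
The function that $x_k$ minimizes is $(\mu+1/\gamma_k)$-strongly convex. Comparing its values at $x_k$ and $x^*$ gives
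\begin{align*}
\langle G_k,x_k-x^*\rangle-\frac\mu2\|x^*-y_k\|^2\le\frac{r_{k-1}}{\gamma_k}-\Big(\mu+\frac1{\gamma_k}\Big)r_k-\frac{s_k^2}{2\gamma_k}.
\end{align*}
Since $2Ms_k-s_k^2/(2\gamma_k)\le2M^2\gamma_k$, the last three displays combine to
\begin{align}
e_k\le(1-\alpha_k)e_{k-1}+\alpha_k\Big[\frac{r_{k-1}}{\gamma_k}-\Big(\mu+\frac1{\gamma_k}\Big)r_k+b_k+2\epsilon_k\Big].\label{eq:onestep}
\end{align}

Finally, multiply \eqref{eq:onestep} by $k(k+1)/2$ and sum over $k\le K$. The terms $e_k$ telescope, and we drop the nonpositive term in $r_K$. The coefficient of $r_{k-1}$ is
\begin{align*}
c_k=\frac k{\gamma_k}-(k-1)\Big(\mu+\frac1{\gamma_{k-1}}\Big)\quad(k\ge2),\qquad c_1=\frac1{\gamma_1}.
\end{align*}
In Theorem~\ref{thm:convex} we have $c_k\ge0$ and $\sum_{k\le K}c_k=2LK\sqrt{K+1}$. In Theorem~\ref{thm:sc} we have $c_k=\mu/2$. Taking expectations, using $r_k\le D^2/2$ and \eqref{eq:cbias}, and dividing by $K$, we obtain
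\begin{align*}
\frac{K+1}2\,\E[e_K]\le\frac{D^2}{2K}\sum_{k=1}^Kc_k+2TMD+(2+6T)\sum_{k=1}^K\epsilon_k.
\end{align*}
Let $A=(LD^2+M^2/L)\sqrt{K+1}$ for Theorem~\ref{thm:convex}, and $A=(LD^2+M^2/\mu)(1+\log K)$ for Theorem~\ref{thm:sc}. In both cases the first term on the right is at most $A$, and
\begin{align*}
2MD\le LD^2+\frac{M^2}L\le A,\qquad\sum_{k=1}^K\epsilon_k\le2A.
\end{align*}
Hence $\E[e_K]\le(10+26T)A/(K+1)$, as claimed.
\end{proof}

\subsection{Example for Remark \ref{rem:misprint}}\label{app:example}

Let $d=1$, $K\ge2$, $L=\sqrt K/4$ and $M=K^{-1/4}$. Let the $\xi_k$ be independent uniform signs, so that any fixed $C>0$ is admissible. Define
\begin{align*}
f(0)=0,\qquad f'(x)=\max\{-M/2,\min\{Lx,M/2\}\},\qquad F(x;\xi)=f(x)+\xi Mx/2.
\end{align*}
Assumptions \ref{ass:chain}--\ref{ass:bounded} hold. Take $x_0=0$ and $\gamma_k=\beta$. Then $\Delta=0$, the index $R$ is uniform, and $y_{k+1}=y_k-\beta G_k$.

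Given $y_k$, the two equally likely values of $y_{k+1}$ are $\beta M$ apart. One of them has absolute value at least $\beta M/2$, and there $|f'|\ge M/8$. It follows that
\begin{align*}
\E|f'(y_R)|^2\ge\frac{K-1}K\cdot\frac{M^2}{128}\ge\frac1{256\sqrt K}.
\end{align*}
With $LM^3$ in place of $LM^2$, the right side of \eqref{eq:source} would be $\Ocal(K^{-3/4}\log K)$, which is smaller for large $K$.

\end{document}
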